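\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\wm}{\widehat m}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nH}[1]{\|#1\|_{\HH}}
\newcommand{\tO}{\widetilde{\mathrm O}}

\begin{document}

\begin{center}
{\sc \Large Iterated Multiplicative Bias Correction\\[2mm] is Optimal at Every Dynamic Range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A kernel smoother is corrected multiplicatively by smoothing the ratios of the data to the fit and multiplying the fit by the result. At a fixed regression function, one correction is known to act like a linear smoother of higher order. We prove that repeated correction achieves what no linear smoother can. With one fixed bandwidth and a data-driven number of corrections, the mean squared relative error is at most of order $L^{2d/(2\beta+d)}n^{-2\beta/(2\beta+d)}$ when the logarithm of the regression function has H\"older smoothness $\beta$ and norm $L$. This is the minimax rate in both $n$ and $L$, although the function may vary by a factor $e^{2L}$. The bound holds for every design and, with the Gaussian kernel, for every $\beta$. For analytic logarithms the error is at most of order $\log^d(nL)/n$, whereas every linear smoother has error at least of order $\min(1,L^d/n)$. In the analytic case we also obtain a normal limit with zero asymptotic bias.
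\medskip

\noindent{\bf Index terms: } Nonparametric regression, multiplicative bias reduction, boosting, early stopping, relative error.
\end{abstract}

\section{Introduction}

The accuracy of a linear smoother depends on how fast the regression function $m$ changes within the smoothing window. For a positive $m$, the relative bias of the local linear smoother with bandwidth $h$ is proportional, to first order, to
$$
h^2\,\frac{m''}{m}=h^2\left[(\log m)''+\{(\log m)'\}^2\right].
$$
The last term is large on the flank of a peak, even when $\log m$ is as simple as a parabola. This matters for energy spectra and periodograms, which often span several orders of magnitude and whose low parts are as informative as their high parts.
\medskip

Multiplicative bias correction is a natural remedy. It is due to Linton and Nielsen \cite{LN} and to Jones, Linton and Nielsen \cite{JLN}, who found that one correction performs like a kernel of order four. Glad \cite{Glad} starts from a parametric fit. Hengartner, Matzner-L\o ber, Rouvi\`ere and Burr \cite{HMRB} start from an oversmoothed fit, and remove the leading bias of the local linear smoother without changing its asymptotic variance; see \cite{Burr} for the application to gamma spectra. Di Marzio and Taylor \cite{DT} connect the correction with boosting. These analyses concern a fixed number of corrections and a fixed positive function. They linearize the estimator as the bandwidth shrinks, so they cannot show that it does more than a well chosen linear smoother, apart from preserving the sign.
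\medskip

More is known about \emph{additive} correction, which smooths residuals. B\"uhlmann and Yu \cite{BY} and Cornillon, Hengartner and Matzner-L\o ber \cite{CHM} fix an oversmoothing spline, iterate the correction, and obtain minimax rates by stopping early. Park, Lee and Ha \cite{PLH} treat a fixed number of Nadaraya--Watson steps under a smooth design density. Early stopping of gradient descent for other losses is analyzed in \cite{WYW}, in terms of curvature bounds which, for the loss that arises below, are exponential in $\|\log m\|_\infty$. Such constants can be avoided for penalized estimators \cite{MOBR}. The multiplicative iteration is covered by none of these results, and we know of no earlier proof that it is even consistent at a fixed bandwidth.
\medskip

This paper analyzes the multiplicative iteration without linearizing it. Let $L$ be the norm of $\log m$ in a smoothness class, and let $d$ be the dimension of the covariate. There are three conclusions.
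\begin{itemize}
\item The iteration, stopped by a penalized deviance criterion, attains the minimax rate for the relative error jointly in $n$, $L$ and the noise level. The design is arbitrary, the boundary is included, and neither $L$ nor the smoothness has to be known.
\item No linear smoother has this property. For analytic $\log m$ the gap is exponential in the dependence on $L$: a factor $\log^d(nL)$ against $L^d$. On a regular design with $L=n^{1/d}$, all linear smoothers are inconsistent, while the iteration converges at an almost parametric rate.
\item In that same regime the estimator is asymptotically normal, with zero asymptotic bias and an explicit variance.
\end{itemize}
The proofs start from the fact that the ratios of the data to the fit obey a classical multiplicative algorithm for nonnegative least squares \cite{Gold,DM,Egg}. From it we deduce that the accumulated effect of the nonlinearity, over all iterations, is only linear in $L$.
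\medskip

Section \ref{sec:prelim} defines the estimator. Section \ref{sec:main} states the results, Section \ref{sec:examples} works out examples, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $X_1,\dots,X_n$ be arbitrary points of $\Omega=[0,1]^d$. If they are random, all statements are conditional on them. We observe independent positive responses with means $m(X_i)$, and write
$$
Y_i=m(X_i)Z_i,\qquad \E Z_i=1,\qquad \eta_i=Z_i-1,\qquad f=\log m .
$$
The law of $Z_i$ is unknown and may depend on $i$. In particular $\E\log Z_i$ may vary with $i$, so smoothing $\log Y_i$ does not estimate $f$. As in \cite{BY,CHM}, the error is measured at the design points. We use the relative risk
$$
\RR(\wm,m)=\E\,\frac1n\sum_{i=1}^n\min\left\{1,\Big(\frac{\wm(X_i)}{m(X_i)}-1\Big)^2\right\}.
$$
Three nonnegative convex functions appear throughout:
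$$
\psi(t)=t-\log(1+t),\qquad \phi(t)=e^t-1-t,\qquad \rho(t)=\int_0^{|t|}\min(1,y)\,\mathrm dy .
$$
Operations on vectors are coordinatewise. A function on $\Omega$ is identified, where needed, with its vector of values at the design points. The norm $\|\cdot\|_\infty$ is the supremum over $\Omega$.

\subsection{Iterated multiplicative bias reduction}

Let $K(x,y)$ be a positive kernel, whose bandwidth is fixed once and for all. The Nadaraya--Watson smoother maps $v\in\R^n$ to the function
$$
Sv(x)=\frac{1}{n\,s(x)}\sum_{j=1}^nK(x,X_j)v_j,\qquad s(x)=\frac1n\sum_{j=1}^nK(x,X_j).
$$
Starting from a positive constant $\wm_0$, define
\begin{equation}\label{eq:iter}
\wm_{k+1}(x)=\wm_k(x)\cdot SV_k(x),\qquad V_k=\big(Y_j/\wm_k(X_j)\big)_{j\le n}.
\end{equation}
Whatever the constant, $\wm_1=SY$ is the Nadaraya--Watson estimator and $\wm_2$ is its usual multiplicative correction. All the iterates are positive.

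The additive iteration has smoothing matrix $I-(I-S)^k$ after $k$ steps. Its degrees of freedom,
$$
\df(k)=\operatorname{trace}\{I-(I-S)^k\},
$$
will also measure the complexity of $\wm_k$.

\section{Theoretical Analysis of the Iteration}\label{sec:main}

\subsection{Assumptions}

\begin{enumerate}
\item The kernel is continuous, symmetric and positive semidefinite, and $\kappa\le K\le1$ on $\Omega\times\Omega$ for some $\kappa>0$.
\item For some $\sigma\in(0,2]$, the variables $\zeta_i=\psi(\eta_i)=Z_i-1-\log Z_i$ satisfy $\E\exp(\zeta_i/\sigma^2)\le2$.
\item For some $L\ge1$, we have $|f(X_i)|\le L$ for all $i$.
\end{enumerate}

Assumption 1 says that the base smoother oversmooths, as is recommended in \cite{CHM} for the additive iteration. Assumption 2 says that the relative noise has size at most about $\sigma$. It holds for gamma noise and for shifted Poisson counts (Section \ref{sec:examples}). Assumption 3 only names a quantity, since $L$ may grow with $n$ and no constant will depend on it. The risk of \eqref{eq:iter} does not change with the unit of $Y$, so $2L$ can be read as the logarithm of the dynamic range.

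Rates will be derived for two kinds of kernel. The first is the \emph{Gaussian kernel} $\exp\{-|x-y|^2/(2h^2)\}$, with any fixed $h$. The second is any \emph{kernel of Sobolev order} $r>d/2$, meaning that it satisfies Assumption 1 and that its reproducing kernel Hilbert space on $\Omega$ is $H^r(\Omega)$, with an equivalent norm. Mat\'ern kernels provide every such $r$ \cite{Wen}.

The letters $c,C$ denote positive constants. Up to and including Theorem \ref{th:oracle} they depend on $\kappa$ only. Afterwards they may also depend on $K$, $d$ and the parameters $\beta$, $U$ of the smoothness classes. They never depend on $n$, $L$, $\sigma$ or the design.

\subsection{A technical aside}

Put $\bar s=n^{-1}\sum_is(X_i)$, and define
$$
\pi_i=\frac{s(X_i)}{n\bar s},\qquad \ip uv=\sum_i\pi_iu_iv_i,\qquad G(x,y)=\frac{\bar s\,K(x,y)}{s(x)s(y)} .
$$
Write $\|v\|^2=\ip vv$. We have $\sum_i\pi_i=1$, $\kappa\le n\pi_i\le\kappa^{-1}$, $\kappa^2\le G\le\kappa^{-2}$, and $Sv=\sum_j\pi_jv_jG(\cdot,X_j)$. Let $\HH$ be the reproducing kernel Hilbert space of $G$. For $v\in\R^n$ and $g\in\HH$,
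\begin{equation}\label{eq:rkhs}
\ip{Sv}{g}_{\HH}=\ip vg,\qquad S1=1,\qquad \nH1=1,\qquad \|g\|_\infty\le\kappa^{-1}\nH g .
\end{equation}
As a matrix, $S$ is stochastic, self-adjoint for $\ip\cdot\cdot$ and positive semidefinite. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n\ge0$, and we set $\tau_D=\sum_{j>D}\lambda_j$.

Take $\wm_0=\ip1Y$, and put
$$
f_k=\log\wm_k,\qquad w_k=SV_k-1,\qquad Q_k=\nH{w_k}^2=\ip{V_k-1}{w_k}.
$$
The \emph{deviance} of a function $g$ is $\DD(g)=\ip{1}{\psi(Ye^{-g}-1)}\ge0$. The next two propositions are deterministic and hold for all positive data.

\begin{prop}\label{prop:descent}
For all $k\ge0$ we have $\ip1{V_k}\le\kappa^{-2}$, $1+w_k\ge\kappa^4$ on $\Omega$, and
$$
Q_{k+1}\le Q_k\le\kappa^{-2},\qquad \DD(f_{k+1})+Q_{k+1}\le\DD(f_k).
$$
Consequently
$$
A:=\sum_{k\ge0}Q_k\le\kappa^{-2}+\log\ip1Y-\ip1{\log Y}.
$$
\end{prop}

On the logarithmic scale, \eqref{eq:iter} reads
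\begin{equation}\label{eq:log}
f_{k+1}=f_k+w_k-\psi(w_k).
\end{equation}
Here $w_k$ is a gradient step for $\DD$ in $\HH$. The term $\psi(w_k)$ is not small at first, and it need not belong to $\HH$. The following definition measures how well $\HH$ approximates it.

\begin{defi}
A pair $(\Lambda,\theta)$ with $\Lambda\ge1$ and $\theta\ge0$ is \emph{admissible} if, for every $w\in\HH$ with $\nH w\le\kappa^{-1}$ and $1+w\ge\kappa^4$ on $\Omega$, there is $\xi\in\HH$ such that
$$
\nH\xi\le\Lambda\nH w^2,\qquad \|\psi(w)-\xi\|_\infty\le\theta\nH w^2 .
$$
\end{defi}

We shall see that $(C,0)$ is admissible for kernels of Sobolev order, and that $(CM^M,Ce^{-cM})$ is admissible for the Gaussian kernel and every integer $M\ge1$.

\begin{prop}\label{prop:basic}
Let $(\Lambda,\theta)$ be admissible. There are $p_k\in\HH$ with $\|p_k-f_k\|_\infty\le\theta A$ such that, for all $k\ge1$ and $g\in\HH$,
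$$
\DD(f_k)+\frac{\nH{p_k-g}^2}{4k}\le\DD(g)+\frac{\Gamma^2}{k}+2\kappa^{-2}\theta A,
$$
where $\Gamma=(\nH{f_0-g}^2+A)^{1/2}+\Lambda A$.
\end{prop}

Thus $f_k$ behaves like a minimizer of a penalized deviance with penalty weight $1/k$. The noise enters only through the next lemma. Write $R(u)=\ip1{\rho(u)}$ and $\bar\zeta=\ip1\zeta$.

\begin{lemma}\label{lem:noise}
For each $g\in\HH$ there is a random variable $\Xi\ge0$ with $\E\,\Xi\le C\sigma^2/n$ such that, simultaneously for all $l\ge1$, all $p\in\HH$ and all bounded functions $\tilde f$,
\begin{align*}
\frac{R(f-\tilde f)}{16}\le{}&\DD(\tilde f)-\DD(f)+\frac{\nH{p-g}^2}{8l}+C_0\frac{\sigma^2\df(l)}{n}\\
&+C(1+\bar\zeta)\|\tilde f-p\|_\infty+\Xi .
\end{align*}
The constant $C_0$ depends on $\kappa$ only.
\end{lemma}

\subsection{Main results}

Let $\widehat k$ be the smallest $k\ge1$ at which
\begin{equation}\label{eq:crit}
\DD(f_k)+\alpha\,\df(k)/n
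\end{equation}
is within $\alpha/n$ of its infimum. Define the approximation error
$$
\mathcal B_k=\inf\left\{\ip{1}{\phi(f-g)}+\frac{(\nH g+\Lambda L)^2}{k}+\theta L\right\},
$$
where the infimum is over $g\in\HH$ and admissible pairs $(\Lambda,\theta)$.

\begin{theo}\label{th:oracle}
Under Assumptions 1--3, for every $k\ge1$,
$$
\RR(\wm_k,m)\le C\left\{\mathcal B_k+\frac{\sigma^2\df(k)}{n}\right\}.
$$
If $\alpha\ge2C_0\sigma^2$, then
$$
\RR(\wm_{\widehat k},m)\le C\inf_{k\ge1}\left\{\mathcal B_k+\frac{\alpha\,\df(k)}{n}\right\}.
$$
\end{theo}

Since $\phi(t)\sim t^2/2$ near zero, this has the form of the usual bound for the additive iteration applied to the unobservable data $\log m(X_i)+\eta_i$. The nonlinearity contributes the terms $\Lambda L$ and $\theta L$. No factor exponential in $L$ appears.

Let $\mathcal C(\beta,L)$ be the set of $m$ such that $\log m$ has norm at most $L$ in the H\"older space of order $\beta$ on $\Omega$. Fix a bounded complex neighborhood $U$ of $\Omega$. Let $\mathcal A(L)$ be the set of $m$ such that $\log m$ extends holomorphically to $U$ with modulus at most $L$. Put
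$$
\epsilon_n^2=L^{2d/(2\beta+d)}\,(\sigma^2/n)^{2\beta/(2\beta+d)} .
$$
We have $\epsilon_n\le\sigma$ exactly when $L\le\sigma n^{\beta/d}$. Since the raw data have risk at most $C\sigma^2$, this is the range in which smoothing is of interest.

\begin{theo}\label{th:rates}
Let Assumption 2 hold and take $\alpha=2C_0\sigma^2$. The design is arbitrary.
\begin{enumerate}
\item[(a)] Let $K$ be Gaussian and $\beta>0$, or let $K$ have Sobolev order $r$ and $0<\beta<r$. For $1\le L\le\sigma n^{\beta/d}$,
$$
\sup_{m\in\mathcal C(\beta,L)}\RR(\wm_{\widehat k},m)\le C\epsilon_n^2 .
$$
\item[(b)] Let $K$ be Gaussian. For every $L\ge1$,
$$
\sup_{m\in\mathcal A(L)}\RR(\wm_{\widehat k},m)\le C\,\frac{\sigma^2}{n}\,\log^d\!\Big(e+\frac{nL}{\sigma^2}\Big).
$$
\end{enumerate}
\end{theo}

The \emph{regular design} consists of the centers of the $n=q^d$ equal subcubes of $\Omega$, with $q\ge4$. A \emph{linear smoother} has fitted values $\sum_jW_{ij}Y_j$, for an arbitrary nonrandom real matrix $W$.

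\begin{theo}\label{th:lower}
Take the regular design, and let the $Z_i$ be gamma variables with mean one and shape $2/\sigma^2$. These satisfy Assumption 2.
\begin{enumerate}
\item[(a)] For $1\le L\le\sigma n^{\beta/d}$, every estimator satisfies $\sup_{m\in\mathcal C(\beta,L)}\RR(\wm,m)\ge c\,\epsilon_n^2$.
\item[(b)] For $L\ge1$, every linear smoother satisfies
$$
\RR(\wm,m)\ge c\,\sigma^2\min(1,L^d/n)
$$
for at least one of the functions $m(x)=1,\ e^{\pm Lx_1},\dots,e^{\pm Lx_d}$. If the smoother reproduces constants and commutes with the symmetries of the cube, the bound holds for $m(x)=e^{Lx_1}$.
\end{enumerate}
\end{theo}

The functions in (b) belong to $\mathcal A(CL)$ and to $\mathcal C(\beta,CL)$ for every $\beta$. The last assertion of (b) covers symmetric higher order kernels, local polynomials and the additive iteration, even when their tuning parameters are chosen with knowledge of $m$.

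The final theorem gives the iteration the property sought in \cite{HMRB}, a limit law centered at the truth. Let $W_j(x)$ be the weights of the additive iteration after $k$ steps, defined by
$$
\sum_jW_j(x)v_j=Tv(x),\qquad T=S\sum_{t<k}(I-S)^t .
$$

\begin{theo}\label{th:clt}
Take the Gaussian kernel and the regular design, and let Assumption 2 hold. Let $m=m_n\in\mathcal A(L)$, where $L$ is at most a fixed power of $n$. Put $k=M^{4M}$ with $M=\lceil\log^2n\rceil$. Then
$$
\sup_{x\in\Omega}\Big|\log\frac{\wm_k(x)}{m(x)}-\sum_jW_j(x)\eta_j\Big|=\mathrm O_p\Big(\frac{\log^Cn}{n}\Big),
$$
and $1\le n\sum_jW_j(x)^2\le\log^Cn$ for large $n$. If the variances of the $Z_j$ are bounded away from zero, then for every sequence $x=x_n\in\Omega$,
$$
\Big(\sum_jW_j(x)^2\operatorname{Var}Z_j\Big)^{-1/2}\Big(\frac{\wm_k(x)}{m(x)}-1\Big)\longrightarrow\mathcal N(0,1)\quad\text{in law}.
$$
\end{theo}

\begin{remark}
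The proof of Theorem \ref{th:rates}(a) uses about $(L^2n/\sigma^2)^{2r/(2\beta+d)}$ corrections for a kernel of Sobolev order $r$. This is a polynomial number, as for boosted splines \cite{BY}. The Gaussian kernel adapts to every smoothness, but our proof uses a superpolynomial number of corrections for it. The criterion \eqref{eq:crit} may be restricted to a finite set of values of $k$, and Theorem \ref{th:oracle} then holds with the infimum over that set. The rule requires an upper bound on $\sigma$, and we have not tried to make $C_0$ small enough for direct numerical use.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Gamma noise and counts}

Let $Z$ be gamma with mean one and shape $p\ge1/2$. This includes squared Gaussian variables and the exponential model for a periodogram. The density of $\log Z$ is $e^{-p\phi}/I(p)$, where $I(p)=\int e^{-p\phi}$, and $\zeta=\phi(\log Z)$. Convexity gives $\phi(t)\ge2\phi(t/2)$. Hence $\E e^{p\zeta/2}=I(p/2)/I(p)\le2$, and Assumption 2 holds with $\sigma^2=2/p$.

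Let $N$ be a Poisson count with mean $\mu\ge0$. Following the device of shifting the data \cite{Glad,HMRB}, take $Y=N+1$, so that $Z=(N+1)/(\mu+1)$. Direct computation gives $\E Z^{-1}\le2$ and $\E e^Z\le e^2$. Since $e^\zeta=e^{Z-1}/Z\le Z^{-1}+e^{Z-1}$, we get $\E e^\zeta<5$. By Jensen's inequality, Assumption 2 holds with $\sigma^2=3$, whatever $\mu$ is. Theorem \ref{th:rates} therefore applies to a spectrum of counts whenever $\log(1+\mu(x))$ is smooth. The intensity may vanish, and it needs no separate upper bound.

\subsection{Steep flanks}

Take $d=1$, the regular design and exponential noise. For $L=n$, the worst-case risk of every linear smoother over $\mathcal C(\beta,L)$ or $\mathcal A(L)$ stays bounded away from zero. The iteration with the Gaussian kernel has risk $\mathrm O(n^{-2(\beta-1)/(2\beta+1)})$ on the first class when $\beta>1$, and $\mathrm O(n^{-1}\log n)$ on the second.

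A peak $m(x)=\exp\{-(x-x_0)^2/(2b^2)\}$ with $x_0\in[0,1]$ and $b\le1$ belongs to $\mathcal A(C/b^2)$. Its risk is thus $\mathrm O(n^{-1}\log(n/b))$, however narrow the peak is in comparison with the bandwidth.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:descent}}

The ratios satisfy $V_{k+1}=V_k/SV_k$. This is the iteration of Gold \cite{Gold}, also known as the image space reconstruction algorithm \cite{DM}, for the equation $SV=1$. The two monotonicity inequalities below are of the type established for that algorithm in \cite{Egg,LS}; we include their short proofs.

For positive $v$ we have $\kappa^2\ip1v\le Sv\le\kappa^{-2}\ip1v$ on $\Omega$. Hence $\kappa^2\le\ip1{V_{k+1}}\le\kappa^{-2}$, and also $\ip1{V_0}=1$. It follows that $SV_k\ge\kappa^4$ for all $k$.

Put $\Delta=V_k-V_{k+1}=V_{k+1}w_k$ and $t=\ip\Delta{w_k}=\ip{V_{k+1}}{w_k^2}\ge0$. We have $2\Delta_i\Delta_j\le\Delta_i^2V_{k,j}/V_{k,i}+\Delta_j^2V_{k,i}/V_{k,j}$. Since $G$ is positive and symmetric, this gives
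$$
\ip{\Delta}{S\Delta}\le\ip{\Delta^2}{SV_k/V_k}=\ip{\Delta^2}{1/V_{k+1}}=t .
$$
Therefore $Q_{k+1}=Q_k-2t+\ip\Delta{S\Delta}\le Q_k-t$. Next, as $\log(1+w_k)\le w_k$,
\begin{align*}
\DD(f_k)-\DD(f_{k+1})&=\ip{V_{k+1}}{w_k}-\ip1{\log(1+w_k)}\\
&\ge\ip{V_{k+1}-1}{w_k}=Q_k-t\ge Q_{k+1}.
\end{align*}
Finally, $Q_0=\ip{V_0}{SV_0}-1\le\kappa^{-2}$ and $\DD(f_0)=\log\ip1Y-\ip1{\log Y}$. Summing over $k$ and using $\DD\ge0$ gives the bound on $A$.

\subsection{Proof of Proposition \ref{prop:basic}}

We treat \eqref{eq:log} as gradient descent with summable errors, in the manner of \cite{SLB}. By Proposition \ref{prop:descent}, admissibility applies to each $w_j$ and yields some $\xi_j$. Set $p_k=f_0+\sum_{j<k}(w_j-\xi_j)$. By \eqref{eq:log}, $\|p_k-f_k\|_\infty\le\theta A$.

Fix $k$ and $g$. Put $\gamma=\DD(f_k)-\DD(g)-2\kappa^{-2}\theta A$ and $\delta_j=\nH{p_j-g}$. The deviance is convex, with gradient $1-V_j$ at $f_j$, and it decreases along the iteration. Also $\ip1{|V_j-1|}\le2\kappa^{-2}$. So for $j<k$,
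$$
\gamma\le\ip{V_j-1}{g-f_j}-2\kappa^{-2}\theta A\le\ip{V_j-1}{g-p_j}=\ip{w_j}{g-p_j}_\HH .
$$
With $y_j=\nH{p_j+w_j-g}$, it follows that
\begin{equation}\label{eq:rec}
y_j^2\le\delta_j^2-2\gamma+Q_j,\qquad \delta_{j+1}\le y_j+\Lambda Q_j .
\end{equation}
For $a,b,t\ge0$ we have $\sqrt{(a+b)^2+t}\le\sqrt{a^2+t}+b$. Writing $\gamma_-=\max(-\gamma,0)$, induction gives, for $j\le k$,
$$
\delta_j\le\Big(\delta_0^2+2j\gamma_-+\sum_{i<j}Q_i\Big)^{1/2}+\Lambda\sum_{i<j}Q_i\le\Gamma+\sqrt{2k\gamma_-}.
$$

If $\gamma\le0$, this yields $\delta_k^2+4k\gamma\le2\Gamma^2$. If $\gamma>0$, then $\delta_j\le\Gamma$ for all $j\le k$, so \eqref{eq:rec} gives $\delta_{j+1}^2\le y_j^2+2\Gamma\Lambda Q_j$. Summing over $j<k$,
$$
\delta_k^2+2k\gamma\le\delta_0^2+A+2\Gamma\Lambda A\le2\Gamma^2 .
$$
In both cases $\gamma+\delta_k^2/(4k)\le\Gamma^2/k$, as claimed.

\subsection{Proof of Lemma \ref{lem:noise}}

\paragraph{One observation.}
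We drop the index $i$. Elementary inequalities give
\begin{equation}\label{eq:elem}
Z\le2+2\zeta,\qquad -\log Z\le1+\zeta,\qquad |\eta|\le2\sqrt\zeta+4\zeta,
\end{equation}
the last because $\zeta\ge\frac14\min(\eta^2,|\eta|)$. We claim that
\begin{equation}\label{eq:mgf}
\E e^{t\zeta}\le e^{t\sigma^2}\quad(0\le t\le\sigma^{-2}),\qquad
\E e^{t\eta}\le e^{Ct^2\sigma^2}\quad(|t|\le\sigma^{-2}/16).
\end{equation}
The first bound is Jensen's inequality. For the second, \eqref{eq:elem} gives $|t\eta|\le4t^2\sigma^2+\zeta/(2\sigma^2)$ and $\eta^2\le C\sigma^2e^{\zeta/(2\sigma^2)}$. Since $\E\eta=0$,
$$
\E e^{t\eta}\le1+\tfrac12t^2\,\E\big(\eta^2e^{|t\eta|}\big)\le1+Ct^2\sigma^2e^{4t^2\sigma^2},
$$
which proves \eqref{eq:mgf}.

We have $\DD(f-u)-\DD(f)=\sum_i\pi_i\ell_i(u_i)$, where
$$
\ell(u)=Z(e^u-1)-u=\phi(u)+\eta(e^u-1).
$$
Define $\tilde\ell$ by $\tilde\ell(0)=0$ and $\tilde\ell'(u)=\min\{Ze^u,e^4(1+Z)\}-1$. Then $\tilde\ell$ is convex, $\tilde\ell\le\ell$, and $\tilde\ell=\ell$ on $(-\infty,4]$. By \eqref{eq:elem}, it is Lipschitz with constant $C(1+\zeta)$, and
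\begin{equation}\label{eq:upper}
\tilde\ell(u)\le\eta u+C(1+\zeta)\rho(u).
\end{equation}

We next show that, for a small absolute constant $c_0$,
\begin{equation}\label{eq:central}
\E e^{-t\tilde\ell(u)}\le e^{-t\rho(u)/4}\qquad(u\in\R,\ 0\le t\le c_0/\sigma^2).
\end{equation}
For $u\le4$ we have $|e^u-1|\le e^4$ and $(e^u-1)^2\le C\phi(u)$. So \eqref{eq:mgf} gives $\E e^{-t\ell(u)}\le e^{-t\phi(u)/2}$ for $t\le2c_0/\sigma^2$, and \eqref{eq:central} follows from $\phi\ge\rho/2$.

For $u>4$, note that $\tilde\ell'\ge-1$ everywhere, and that $\tilde\ell'\ge1$ to the right of the point $\log(2/Z)\le4+\zeta$. Hence $\tilde\ell(u)\ge\ell(4)+(u-4)-2\zeta$. The Cauchy--Schwarz inequality gives
$$
\E e^{-t\tilde\ell(u)}\le\exp\{-t(u-4)-t\phi(4)/2+2t\sigma^2\}\le e^{-tu},
$$
because $\phi(4)/2>12\ge4+2\sigma^2$. This proves \eqref{eq:central}.

\paragraph{A change of measure.}
The argument is of PAC-Bayesian type \cite{Cat}. It uses Pr\'ekopa's theorem \cite{Pre}, which states that marginals of log-concave functions are log-concave.

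Put $F(u)=\sum_i\pi_i\tilde\ell_i(u_i)$, $b=f-g$ and $N=c_0\kappa n/\sigma^2$. Then $c\le N\pi_i\le c_0/\sigma^2$. By independence and \eqref{eq:central},
\begin{equation}\label{eq:FR}
\E\exp\{-N(F-R/8)(u)\}\le\exp\{-NR(u)/8\}\qquad(u\in\R^n).
\end{equation}
Let $\varphi_j$ be orthonormal eigenvectors of $S$. Fix $D\in\{1,\dots,n\}$ and let $\mathcal V$ be the span of $\varphi_1,\dots,\varphi_D$. Introduce two auxiliary random vectors, independent of each other and of the data:
\begin{itemize}
\item $a\in\mathcal V$ has density $e^{-NR(a)/8}/I$, where $I=\int_{\mathcal V}e^{-NR/8}$;
\item $z\in\mathcal V^\perp$ has independent centered Gaussian coordinates along the $\varphi_j$, $j>D$, with variances $D\lambda_j/(N\tau_D)$. If $\tau_D=0$, then $z=0$.
\end{itemize}
Let $\E'$ denote expectation over $(a,z)$, and set
$$
\mathcal Z_D=\frac1I\,\E'\int_{\mathcal V}\exp\{-N(F-R/8)(b/2+z+a')\}\,\mathrm da' .
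$$
The function $x\mapsto\int_{\mathcal V}e^{-NR(x+a')/8}\,\mathrm da'$ is even and log-concave, so it is largest at $x=0$. Thus \eqref{eq:FR} gives $\E\mathcal Z_D\le1$.

Let $v\in\HH$. By \eqref{eq:rkhs}, the functions $S\varphi_j$ are orthogonal in $\HH$, with squared norms $\lambda_j$. So $\ip v{\varphi_j}=0$ when $\lambda_j=0$, and Bessel's inequality gives $\sum_{\lambda_j>0}\ip v{\varphi_j}^2/\lambda_j\le\nH v^2$.

Shift $(a,z)$ by the components of $v/2$ in $\mathcal V$ and $\mathcal V^\perp$. Consider the density of the shifted law with respect to $I^{-1}\mathrm da'\otimes\mathrm{law}(z)$. Under the shifted law, the logarithm of this density has mean at most $N\tau_D\nH v^2/(8D)$. Indeed, the first factor contributes $-N\E'R(a)/8\le0$, and the second contributes the Kullback--Leibler divergence of a Gaussian shift. With $u=b+v$ and $y=a+z$, Jensen's inequality now gives
$$
\frac{\log\mathcal Z_D}{N}\ge-\E'(F-R/8)(u/2+y)-\frac{\tau_D}{8D}\nH v^2 .
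$$

The vector $y$ is centered, so $\E'R(u/2+y)\ge R(u/2)\ge R(u)/4$. By convexity, $F(u/2+y)\le\{F(u)+F(2y)\}/2$. Put $\mu_i=\E'\rho(y_i)$. Using \eqref{eq:upper} and $\rho(2t)\le4\rho(t)$, we obtain, for all $v\in\HH$,
\begin{equation}\label{eq:pac}
\frac{R(u)}{16}\le F(u)+\frac{\tau_D}{4D}\nH v^2+C\sum_i\pi_i\mu_i(1+\zeta_i)+\frac{2\log\mathcal Z_D}{N}.
\end{equation}

\paragraph{The remainder terms.}
Convexity gives $R(a)\le a\cdot\nabla R(a)$, and integration by parts on $\mathcal V$ then gives $\E'R(a)\le8D/N$. Also $\E'R(z)\le\E'\|z\|^2/2\le D/(2N)$. Since $R(a+z)\le2R(a)+2R(z)$,
$$
\sum_i\pi_i\mu_i\le17D/N .
$$

We also need a bound on each $\mu_i$. We have $\E'z_i^2\le D/(N\pi_i)\le CD$. Unless $a_i$ vanishes identically, its density is proportional to $e^{-c\rho(t)}$ times an even log-concave function of $t$, by Pr\'ekopa's theorem and $N\pi_i\ge c$. That function decreases in $|t|$, so $\E'|a_i|\le\int|t|e^{-c\rho}/\int e^{-c\rho}\le C$. Therefore $\mu_i\le\E'|y_i|\le C\sqrt D$.

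Let $\Sigma_D=\sum_i\pi_i\mu_i\zeta_i$. Take $t=cN/\sqrt D$, with $c$ so small that $t\pi_i\mu_i\le\sigma^{-2}$ for all $i$. By \eqref{eq:mgf}, $\E e^{t\Sigma_D}\le e^{68tD/N}$. Hence
$$
\E\Big(\Sigma_D-\frac{69D}{N}\Big)_+\le\frac{C\sqrt D\,e^{-c\sqrt D}}{N},\qquad \E(\log\mathcal Z_D-D)_+\le e^{-D}.
$$
Define
$$
\Xi=C\sum_{D=1}^n\left\{\Big(\Sigma_D-\frac{69D}N\Big)_++\frac{(\log\mathcal Z_D-D)_+}{N}\right\}.
$$
Then $\E\,\Xi\le C/N$, and for every $D$ the last two terms of \eqref{eq:pac} add up to at most $CD/N+\Xi$.

\paragraph{Conclusion.}
We have
\begin{equation}\label{eq:df}
1\le\df(l)\le\sum_j\min(1,l\lambda_j)\le2\,\df(l).
\end{equation}
Given $l$, take $D=\min\{n,\lceil4\,\df(l)\rceil\}$, so that $D\le5\,\df(l)$. By \eqref{eq:df}, $l\lambda_j<1$ for $j>D$, and so $l\tau_D\le2\,\df(l)$. Thus $\tau_D/(4D)\le1/(8l)$, which also holds trivially when $D=n$. Apply \eqref{eq:pac} with $v=g-p$, so that $u=f-p$. Replacing $p$ by $\tilde f$ changes $R$ and $F$ by at most $C(1+\bar\zeta)\|\tilde f-p\|_\infty$. Finally $F(f-\tilde f)\le\DD(\tilde f)-\DD(f)$. The lemma follows.

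\subsection{Proof of Theorem \ref{th:oracle}}

Fix $g\in\HH$ and an admissible pair. Put
$$
u_j=f-f_j,\quad \delta_j=\nH{p_j-g},\quad \EE_j=\DD(f_j)-\DD(f),\quad \EE_*=\DD(g)-\DD(f),
$$
and $\Theta=C(1+\bar\zeta)\theta A$. Proposition \ref{prop:basic} and Lemma \ref{lem:noise} state that, for all $j,l\ge1$,
\begin{align}
\EE_j+\delta_j^2/(4j)&\le\EE_*+\Gamma^2/j+\Theta,\label{eq:one}\\
R(u_j)/16&\le\EE_j+\delta_j^2/(8l)+C_0\sigma^2\df(l)/n+\Theta+\Xi.\label{eq:two}
\end{align}
Taking $l=j$ and adding,
\begin{equation}\label{eq:three}
\frac{R(u_j)}{16}+\frac{\delta_j^2}{8j}\le\EE_*+\frac{\Gamma^2}{j}+C_0\frac{\sigma^2\df(j)}{n}+2\Theta+\Xi .
\end{equation}

By Assumption 3,
$$
-L+\ip1{\log Z}\le\ip1{\log Y}\le f_0\le L+\ip1Z-1 .
$$
Together with \eqref{eq:elem} and Proposition \ref{prop:descent}, this gives
$$
|f_0|\le L+1+2\bar\zeta,\qquad A\le\kappa^{-2}+2L+\bar\zeta .
$$
Since $\E\bar\zeta^2\le C$, we get $\E\Gamma^2\le C(\nH g+\Lambda L)^2$ and $\E\Theta\le C\theta L$. Moreover $\E\,\EE_*=\ip1{\phi(f-g)}$. The inequality $\min\{1,(e^{-t}-1)^2\}\le6\rho(t)$ shows that the loss of $\wm_j$ is at most $6R(u_j)/\kappa$. Taking expectations in \eqref{eq:three} proves the first assertion.

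For the second, fix $k$ and put $j=\widehat k$, $l=\max(j,k)$ and $t=j/l\le1$. Multiplying \eqref{eq:one} by $t$ gives
$$
t\EE_j+\delta_j^2/(4l)\le t\EE_*+\Gamma^2/k+\Theta .
$$
The definition of $\widehat k$, followed by \eqref{eq:one} at the index $k$, gives
$$
\EE_j+\alpha\,\df(j)/n\le\EE_*+\Gamma^2/k+\Theta+2\alpha\,\df(k)/n .
$$
Add the two inequalities and divide by $1+t\in[1,2]$:
$$
\EE_j+\frac{\delta_j^2}{8l}+\frac{\alpha\,\df(j)}{2n}\le\EE_*+\frac{2\Gamma^2}{k}+2\Theta+\frac{2\alpha\,\df(k)}{n}.
$$
Insert this in \eqref{eq:two}, using $\df(l)\le\df(j)+\df(k)$ and $C_0\sigma^2\le\alpha/2$. We find
$$
R(u_{\widehat k})/16\le\EE_*+2\Gamma^2/k+3\alpha\,\df(k)/n+3\Theta+\Xi .
$$
Taking expectations completes the proof.

\subsection{Proof of Theorem \ref{th:rates}}

Suppose that a linear map $\mathsf P$ of rank at most $D$ satisfies $\|g-\mathsf Pg\|_\infty\le\varepsilon\nH g$ on $\HH$. By \eqref{eq:rkhs}, the $\lambda_j$ are the squared singular values of the evaluation map from $\HH$ to $(\R^n,\|\cdot\|)$. That map is within $\varepsilon$ of $\mathsf P$ in Hilbert--Schmidt norm, so $\tau_D\le\varepsilon^2$. By \eqref{eq:df},
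\begin{equation}\label{eq:width}
\df(k)\le D+k\varepsilon^2 .
\end{equation}

For part (a), we show that for each integer $M\ge1$ with $LM^{-\beta}\le2$ there is a $k$ such that
\begin{equation}\label{eq:goal}
\mathcal B_k\le CL^2M^{-2\beta},\qquad \df(k)\le CM^d .
\end{equation}
The choice $M=\lceil(L^2n/\sigma^2)^{1/(2\beta+d)}\rceil$ satisfies $LM^{-\beta}\le\epsilon_n\le\sigma\le2$. With this choice, Theorem \ref{th:oracle} gives the result.

\paragraph{Kernels of Sobolev order $r$.}
For $r>d/2$, the space $H^r(\Omega)$ is an algebra, and composition with a $C^\infty$ function maps its bounded sets to bounded sets \cite{RS}. Let $\|\cdot\|_K$ be the norm of the Hilbert space of $K$. Then $\nH g=\bar s^{-1/2}\|sg\|_K$, $\|s\|_K\le1$ and $s\ge\kappa$. So $s$ and $1/s$ are bounded in $H^r$, and $\nH\cdot$ is equivalent to the $H^r$ norm uniformly over designs. Since $\psi(t)/t^2$ is smooth on $(-1,\infty)$, the same two facts show that $(C,0)$ is admissible.

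Extend $f$ to $\R^d$ and cut it off smoothly at frequency $M$. As $\beta<r$, this gives $g$ with $\|f-g\|_\infty\le CLM^{-\beta}\le C$ and $\nH g\le CLM^{r-\beta}$. Approximation by piecewise polynomials on $M^d$ equal cubes gives \eqref{eq:width} with $D\le CM^d$ and $\varepsilon\le CM^{d/2-r}$. Thus $k=\lceil M^{2r}\rceil$ satisfies \eqref{eq:goal}.

\paragraph{The Gaussian kernel.}
Put $\chi(x)=\bar s^{1/2}e^{-|x|^2/(2h^2)}/s(x)$. In multi-index notation,
\begin{equation}\label{eq:gauss}
G(x,y)=\chi(x)\chi(y)\sum_\nu\frac{x^\nu y^\nu}{\nu!\,h^{2|\nu|}},\qquad
\Big\|\chi\sum_\nu c_\nu x^\nu\Big\|_\HH^2=\sum_\nu c_\nu^2\,\nu!\,h^{2|\nu|}.
\end{equation}
The function $s$ is entire, and it is bounded on compact sets uniformly over designs. Since $s\ge\kappa$ on $\Omega$, there is a fixed complex neighborhood $U'\subset U$ of $\Omega$ on which $\chi$ and $1/\chi$ are holomorphic and bounded by $C$. By \eqref{eq:gauss}, each $w\in\HH$ is holomorphic on $U'$, with $|w|\le C\nH w$ there.

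Now let $\nH w\le\kappa^{-1}$ and $1+w\ge\kappa^4$ on $\Omega$. By Cauchy's estimates we may shrink $U'$, independently of $w$, so that $\operatorname{Re}(1+w)\ge\kappa^4/2$ on $U'$. Therefore
\begin{equation}\label{eq:holo}
\psi(w)\text{ is holomorphic on }U'\text{ and }|\psi(w)|\le C\nH w^2\text{ there.}
\end{equation}

We use three classical facts about polynomials of degree at most $M$ on the cube \cite{Tim}. They approximate a function of unit H\"older norm of order $\beta$ within $CM^{-\beta}$. They approximate a function that is holomorphic and bounded by one on $U'$ within $Ce^{-cM}$. The coefficients of such a polynomial $P$ satisfy $\sum_\nu|c_\nu|\le C^M\|P\|_\infty$. By the last fact and \eqref{eq:gauss},
$$
\nH{\chi P}\le C^M\sqrt{M!}\,\|P\|_\infty\le CM^M\|P\|_\infty .
$$

Approximating $\psi(w)/\chi$ shows that $(CM^M,Ce^{-cM})$ is admissible. Approximating $f/\chi$ gives $g\in\HH$ with $\nH g\le CLM^M$ and
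$$
\|f-g\|_\infty\le CLM^{-\beta}\ \text{ if }m\in\mathcal C(\beta,L),\qquad
\|f-g\|_\infty\le CLe^{-cM}\ \text{ if }m\in\mathcal A(L).
$$
Truncating the series in \eqref{eq:gauss} to $|\nu|<8M$ gives \eqref{eq:width} with $D\le CM^d$ and
$$
\varepsilon^2\le C\sum_{j\ge8M}\frac{(d/h^2)^j}{j!}\le CM^{-4M}.
$$
So $\df(k)\le CM^d$ for all $k\le M^{4M}$.

Take $k=M^{3M}$. Then
$$
(\nH g+\Lambda L)^2/k+\theta L\le C(L^2M^{-M}+Le^{-cM})\le CL^2e^{-cM},
$$
which gives \eqref{eq:goal}. For part (b), take $M=\lceil C\log(e+nL/\sigma^2)\rceil$ with $C$ large. Then $\mathcal B_k\le C\sigma^2/n$, and Theorem \ref{th:oracle} applies.

\subsection{Proof of Theorem \ref{th:lower}}

(a) Put $M_0=(L^2n/\sigma^2)^{1/(2\beta+d)}$, so that $c\le M_0\le q$. Let $M=\max(1,\lfloor M_0/4\rfloor)$, and divide $\Omega$ into $M^d$ equal cubes. In each cube place a smooth bump of height $\delta=c_1LM^{-\beta}$ that is constant on the concentric cube of half the side. Let $f$ range over the sums of subsets of these bumps. For small $c_1$ we have $e^f\in\mathcal C(\beta,L)$ and $\delta^2\le Cc_1^2\sigma^2M^d/n\le1$.

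The Kullback--Leibler divergence between gamma laws with shape $2/\sigma^2$ and means $e^t$ and $e^{t'}$ is $2\phi(t-t')/\sigma^2$. So two hypotheses that differ by one bump have divergence at most $Cn\delta^2/(\sigma^2M^d)$, which is at most $1/2$ for small $c_1$. The two functions differ by the factor $e^\delta$ at no fewer than $cn/M^d$ design points. At each such point, the two losses of any estimate add up to at least $c\delta^2$. Assouad's lemma \cite{Tsy} gives a maximal risk of at least $c\delta^2\ge c\,\epsilon_n^2$.
\medskip

(b) Fix $i$. The relative error at $X_i$ is $\Delta_m=\sum_jt_jZ_j-1$, where $t_j=W_{ij}m(X_j)/m(X_i)$. Thus
$$
\E\Delta_m^2=\Big(\sum_jt_j-1\Big)^2+\frac{\sigma^2}{2}\sum_jt_j^2 .
$$
The kurtosis of $Z_j$ is at most $15$, so $\E\Delta_m^4\le C(\E\Delta_m^2)^2$. The Paley--Zygmund inequality then gives $\E\min(1,\Delta_m^2)\ge c\min(1,\E\Delta_m^2)$.

Let $E_i$ be the sum of $\E\Delta_m^2$ over the $2d+1$ functions. Then
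$$
E_i\ge\Big(\sum_jW_{ij}-1\Big)^2+\frac{\sigma^2}{2}\sum_jW_{ij}^2\,e^{2L|X_j-X_i|_\infty}.
$$
Apply the Cauchy--Schwarz inequality to $1=(1-\sum_jW_{ij})+\sum_jW_{ij}$. This gives
$$
1\le E_i\Big(1+\frac2{\sigma^2}\sum_je^{-2L|X_j-X_i|_\infty}\Big)\le\frac{CE_i}{\sigma^2}\Big(1+\frac n{L^d}\Big).
$$
So $\min(1,E_i)\ge c\sigma^2\min(1,L^d/n)$. Averaging over $i$ bounds the sum of the $2d+1$ risks from below, and the first claim follows.

If the smoother reproduces constants, the function $m=1$ is not needed in the lower bound for $E_i$. If it also commutes with the symmetries of the cube, the remaining $2d$ risks are equal. This proves the second claim.

\subsection{Proof of Theorem \ref{th:clt}}

Write $\tO$ for $\mathrm O_p$ up to a fixed power of $\log n$. Bounds involving $j$ are understood for the maximum over $k_1\le j\le k$, where $k_1=M^{3M}$.

\paragraph{A priori bounds.}
Use the function $g$ and the admissible pair constructed above with degree $M$. The quantities $\|f-g\|_\infty$, $\EE_*$, $\Theta$ and $\Gamma^2/k_1$ are all $\mathrm O_p(n^{-2})$, and $\df(k)\le CM^d$. So \eqref{eq:three} gives $R(u_j)+\delta_j^2/j=\tO(1/n)$. Then \eqref{eq:one} and \eqref{eq:two} give $|\EE_j|=\tO(1/n)$. By Proposition \ref{prop:descent},
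\begin{equation}\label{eq:late}
\sum_{k_1<j\le k}Q_j\le\EE_{k_1}-\EE_k=\tO(1/n).
\end{equation}

Call a function \emph{tame} if it is holomorphic and bounded by $k^2$ on $U'$. For large $n$, the functions $Sv$ and $Tv$ are tame whenever $\|v\|\le1$. By \eqref{eq:log} and \eqref{eq:holo}, all the $u_j$ and $u_k+T\eta$ are tame with probability tending to one.

Let $J=\lceil\log^4n\rceil$. Since $\log k=\mathrm o(J)$, a tame function is within $k^{-2}$ on $\Omega$ of a polynomial of degree at most $J$. Such a polynomial $P$ satisfies Markov's inequality $\|\nabla P\|_\infty\le CJ^2\|P\|_\infty$. Hence $|P|\ge\|P\|_\infty/2$ at a proportion at least $cJ^{-2d}$ of the design points. It follows that
\begin{equation}\label{eq:markov}
\|v\|_\infty\le CJ^{2d}\big(\ip1{|v|}+k^{-2}\big)
\end{equation}
for every such polynomial $v$ and every tame $v$. As $\ip1{|u|}\le\sqrt{2R(u)}+2R(u)$, we obtain $\|u_j\|_\infty=\tO(n^{-1/2})$.

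\paragraph{Linearization.}
Put $r_j=\eta u_j+Z\phi(u_j)$. Then $V_j-1=\eta+u_j+r_j$, and \eqref{eq:log} becomes
$$
u_{j+1}=(I-S)u_j-S\eta-Sr_j+\psi(w_j).
$$
Let $j_0=k_1+1$. At the design points we have $T=I-(I-S)^k$, and so
\begin{align*}
u_k+T\eta={}&(I-S)^{k-j_0}u_{j_0}+\{(I-S)^{k-j_0}-(I-S)^k\}\eta\\
&+\sum_{j=j_0}^{k-1}(I-S)^{k-1-j}\psi(w_j)-\sum_{j=j_0}^{k-1}(I-S)^{k-1-j}Sr_j .
\end{align*}
We show that each of the four terms is $\tO(1/n)$ in the norm $\|\cdot\|$. We use $\lambda(1-\lambda)^t\le1/(t+1)$ for $\lambda\in[0,1]$, and $k_1/k=M^{-M}$.

In the first term, $u_{j_0}$ is within $\mathrm O_p(n^{-2})$ of $g-p_{j_0}$, and
$$
\|(I-S)^{k-j_0}(g-p_{j_0})\|^2\le\delta_{j_0}^2/(k-j_0)=\tO(k_1/k).
$$
The second term has norm at most $j_0\|\eta\|/(k-j_0)$. The third is $\tO(1/n)$ by \eqref{eq:holo} and \eqref{eq:late}.

For the fourth, let $\Pi$ and $\Pi'$ be the orthogonal projections of $\R^n$ onto the polynomials of degree at most $J$ and $2J$. Tameness of $Sv$ shows that $(I-\Pi)S$ has operator norm at most $k^{-2}$. The same then holds for its adjoint $S(I-\Pi)$. So the fourth term has norm at most
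$$
(1+\log k)\max_j\|\Pi r_j\|+k^{-1}\max_j\|r_j\| .
$$
Here $\|r_j\|=\tO(1)$ and $\|Z\phi(u_j)\|=\tO(1/n)$. For polynomials $P,P'$ of degree at most $J$,
$$
\ip{\eta P}{P'}=\ip{\Pi'\eta}{PP'}\le\|\Pi'\eta\|\,\|P\|_\infty\|P'\| .
$$
Choose $P$ within $k^{-2}$ of $u_j$, and note that $\E\|\Pi'\eta\|^2\le CJ^d/n$. This gives $\|\Pi(\eta u_j)\|=\tO(1/n)$, which settles the fourth term.

Thus $\|u_k+T\eta\|=\tO(1/n)$. By \eqref{eq:markov}, the same bound holds uniformly on $\Omega$. Since $u_k=-\log(\wm_k/m)$, this is the stated expansion.

\paragraph{The weights.}
Let $\mathbf e_j$ be the $j$th coordinate vector, so that $W_j=T\mathbf e_j$. By \eqref{eq:markov},
$$
\|\Pi\mathbf e_j\|=\sup\{\pi_jP(X_j):\deg P\le J,\ \|P\|=1\}\le CJ^{2d}/n .
$$
Hence $\|W_j\|\le\|\Pi\mathbf e_j\|+k^{-1}\le CJ^{2d}/n$, and \eqref{eq:markov} gives $\|W_j\|_\infty\le CJ^{4d}/n$. On the other hand $\sum_jW_j=T1=1$, so $\sum_jW_j(x)^2\ge1/n$. These two bounds prove the statement about the weights. The $\eta_j$ have bounded third moments, so Lyapunov's condition holds for $\sum_jW_j(x)\eta_j$. The limit law follows from the expansion.

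\begin{thebibliography}{99}\small

\bibitem{BY} P. B\"uhlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.}, 98:324--339, 2003.

\bibitem{Burr} T. Burr, N. Hengartner, E. Matzner-L\o ber, S. Myers and L. Rouvi\`ere. Smoothing low resolution gamma spectra. \emph{IEEE Trans. Nucl. Sci.}, 57, 2010.

\bibitem{Cat} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem{CHM} P.-A. Cornillon, N. Hengartner and E. Matzner-L\o ber. Recursive bias estimation for multivariate regression smoothers. arXiv:1105.3430, 2011.

\bibitem{DM} M. E. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. \emph{IEEE Trans. Med. Imaging}, 5:61--66, 1986.

\bibitem{DT} M. Di Marzio and C. C. Taylor. Boosting kernel density estimates: a bias reduction technique? \emph{Biometrika}, 91:226--233, 2004.

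\bibitem{Egg} P. P. B. Eggermont. Multiplicative iterative algorithms for convex programming. \emph{Linear Algebra Appl.}, 130:25--42, 1990.

\bibitem{Glad} I. K. Glad. Parametrically guided non-parametric regression. \emph{Scand. J. Statist.}, 25:649--668, 1998.

\bibitem{Gold} R. Gold. An iterative unfolding method for response matrices. Report ANL-6984, Argonne National Laboratory, 1964.

\bibitem{HMRB} N. Hengartner, E. Matzner-L\o ber, L. Rouvi\`ere and T. Burr. Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128, 2009.

\bibitem{JLN} M. C. Jones, O. Linton and J. P. Nielsen. A simple bias reduction method for density estimation. \emph{Biometrika}, 82:327--338, 1995.

\bibitem{LS} D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. \emph{Advances in Neural Information Processing Systems} 13, 2001.

\bibitem{LN} O. Linton and J. P. Nielsen. A multiplicative bias reduction method for nonparametric regression. \emph{Statist. Probab. Lett.}, 19:181--187, 1994.

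\bibitem{MOBR} U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{Conference on Learning Theory}, 2019.

\bibitem{PLH} B. U. Park, Y. K. Lee and S. Ha. $L_2$ boosting in kernel regression. \emph{Bernoulli}, 15:599--613, 2009.

\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{RS} T. Runst and W. Sickel. \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. de Gruyter, 1996.

\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{Advances in Neural Information Processing Systems} 24, 2011.

\bibitem{Tim} A. F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.

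\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WYW} Y. Wei, F. Yang and M. J. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem{Wen} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
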